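\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SL}{\mathrm{SLLN}}
\newcommand{\WL}{\mathrm{WLLN}}
\newcommand{\BP}{\mathrm{BP}}

\begin{document}

\noindent {\bf\large Comparison theorems for the law of large numbers without independence}

\vskip 0.4cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $\{\xi_n;\,n\ge1\}$ be identically distributed random elements with an
arbitrary joint distribution and let $\B$ be a real separable Banach space. Say that the strong (weak) law
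holds with norming $a_n$ if the sums $\sum_{i\le n}f(\xi_i)$, centered at truncated means, are $o(a_n)$
almost surely (in probability) for every $\B$-valued function $f$ that satisfies the classical tail condition.
We prove that either law passes from $a_n$ to $b_n$ whenever $b_n/a_n$ is almost increasing. Li and Liang
obtained such a comparison for independent sequences. If $n/a_n$ and, for some $\alpha>1/2$, $a_n/n^{\alpha}$
are almost increasing, this condition on $b_n$ is also necessary for the comparison to hold for all
stationary sequences. For a stationary sequence that obeys the strong law with norming $n^{1/p}$, $1<p<2$,
the divergence half of Feller's zero--infinity law then holds automatically.

For stationary Markov chains the comparison also runs in the opposite direction. If the
Marcinkiewicz--Zygmund law holds for all real $L^p$ functions for one $p\in(1,2)$, then it holds for every
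$p\in(1,2)$, and every real $L^2$ function satisfies the central limit theorem. This happens if and only if
$I-P$ is invertible on the centered $L^2$ functions, where $P$ is the transition operator. Neither reversibility
nor irreducibility is assumed. If $1<p<2$, the invariant law is nonatomic and $\B$ is a UMD space, then the
Marcinkiewicz--Zygmund law holds for all $\B$-valued $L^p$ functions if and only if $\B$ is of Rademacher type
$p$ and $I-P$ is invertible on the centered $\B$-valued $L^2$ functions.

\vskip 0.3cm

\noindent {\bf Running Head}: Comparison without independence

\section{Introduction and the main results}

Let $(\B,\|\cdot\|)$ be a real separable Banach space, $\B\neq\{0\}$. Let $\xi=\{\xi_n;\,n\ge1\}$ be random
elements of a measurable space $(E,\mathcal E)$, defined on a probability space $(\Omega,\mathcal F,\PP)$ and
having a common law $\mu$. All sets and functions are assumed measurable. We write $\mu(f)=\int f\,d\mu$, and
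$L^p_0(\B)$ for the space of those $f\in L^p(\mu;\B)$ with $\mu(f)=0$. A {\it norming sequence} is a
nondecreasing sequence of positive numbers that tends to infinity. For such a sequence $\{a_n\}$ and
$f:E\to\B$, put
\[
S_n(f)=\sum_{i=1}^n f(\xi_i),\qquad \bar S_n(f,a)=S_n(f)-n\,\mu\big(f\one\{\|f\|\le a_n\}\big).
\]
We study the following properties of $\xi$.
\begin{align*}
\SL(a_n,\B):&\quad \bar S_n(f,a)/a_n\to0\ \text{ a.s.\ for every $f:E\to\B$ with }
\textstyle\sum_{n}\mu(\|f\|>a_n)<\infty.\\
\WL(a_n,\B):&\quad \bar S_n(f,a)/a_n\to_{\PP}0\ \text{ for every $f:E\to\B$ with } n\mu(\|f\|>a_n)\to0.\\
\BP(p,\B):&\quad \{S_n(f)/n^{1/p}\}\ \text{ is bounded in probability for every } f\in L^p_0(\B).
\end{align*}
Let $1<p<2$. For $f\in L^p(\mu;\B)$ we have $n\mu(\|f\|\one\{\|f\|>n^{1/p}\})=o(n^{1/p})$. Thus
$\SL(n^{1/p},\B)$ is the Marcinkiewicz--Zygmund law, that is, $S_n(f)/n^{1/p}\to0$ a.s.\ for all
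$f\in L_0^p(\B)$, and
\begin{equation}\label{toBP}
\text{each of }\ \SL(n^{1/p},\B)\ \text{ and }\ \WL(n^{1/p},\B)\ \text{ implies }\ \BP(p,\B).
\end{equation}

For independent sequences these laws are governed by the geometry of $\B$. With $\{R_j\}$ a Rademacher
sequence, $\B$ is of {\it Rademacher type $p$} if $\EE\|\sum R_jx_j\|^p\le C\sum\|x_j\|^p$ for some $C$ and all
finite families in $\B$. In the next two theorems the $\xi_n$ are independent and uniform on $[0,1]$, so that
$\{f(\xi_n)\}$ runs through all i.i.d.\ $\B$-valued sequences.

\vskip 0.25cm

\noindent {\bf Theorem A}~(de Acosta (1981)). {\it Let $1<p<2$. For the independent uniform sequence,
$\SL(n^{1/p},\B)$ holds if and only if $\B$ is of Rademacher type $p$.}

\vskip 0.25cm

\noindent {\bf Theorem B}~(Li and Liang (2015)). {\it Let $\{a_n\}$ and $\{b_n\}$ be increasing norming sequences
with $b_n/a_n$ nondecreasing. For the independent uniform sequence, $\WL(a_n,\B)$ implies $\WL(b_n,\B)$, and
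$\SL(a_n,\B)$ implies that, for every $f:E\to\B$,
\begin{equation}\label{feller}
\limsup_{n\to\infty}\frac{\|\bar S_n(f,b)\|}{b_n}=
\begin{cases}0\ \text{ a.s.}&\text{if }\sum_n\mu(\|f\|>b_n)<\infty,\\
\infty\ \text{ a.s.}&\text{if }\sum_n\mu(\|f\|>b_n)=\infty.\end{cases}
\end{equation}}

Li and Liang state their hypotheses for symmetric variables, which is equivalent by their Corollary 3.2.
The alternative \eqref{feller} goes back to Feller (1946). Theorem B derives it from the Marcinkiewicz--Zygmund
law; see also Li, Liang and Rosalsky (2017). The proof uses symmetrization, L\'evy's inequality and the
contraction principle, and so relies on independence throughout.

For dependent variables, general norming sequences have mostly been treated one dependence structure at a time.
For example, Anh, Hien, Th\`anh and Van (2021) consider negative association and regularly varying norming.
Martikainen and Petrov (1980) allow any joint distribution, but they require $b_n\sum_{i\ge n}b_i^{-1}=O(n)$,
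a range in which no cancellation is needed.

Our first result is that the comparison needs no assumption on the joint distribution. Write $a_n\preceq b_n$
if $b_n/a_n$ is {\it almost increasing}, that is, if for some $C<\infty$
\begin{equation}\label{order}
b_m/a_m\le C\,b_n/a_n\quad\text{whenever } m\le n.
\end{equation}
This relation is transitive.

\begin{theorem}\label{T1}
{\rm (Comparison under arbitrary dependence).} Let $\xi$ be any identically distributed sequence, and let
$a_n\preceq b_n$ be norming sequences. Then $\SL(a_n,\B)$ implies $\SL(b_n,\B)$, and $\WL(a_n,\B)$ implies
$\WL(b_n,\B)$.
\end{theorem}

In the Marcinkiewicz--Zygmund range, \eqref{order} is exactly the right condition.

\begin{theorem}\label{T2}
{\rm (Necessity of the order).} Let $\{a_n\}$ and $\{b_n\}$ be norming sequences, with
$n^\alpha\preceq a_n\preceq n$ for some $\alpha>1/2$. If $a_n\preceq b_n$ fails, then there is a strictly
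stationary integer-valued sequence $\xi$ that satisfies both $\SL(a_n,\R)$ and $\WL(a_n,\R)$, but neither
$\SL(b_n,\R)$ nor $\WL(b_n,\R)$.
\end{theorem}

For independent variables the second line of \eqref{feller} comes from the second Borel--Cantelli lemma, which
fails for general stationary sequences. It turns out that the law of large numbers supplies this lemma by itself.

\begin{theorem}\label{T3}
{\rm (Feller's alternative for stationary sequences).} Let $\xi$ be strictly stationary. Let $a_n\preceq b_n$
be norming sequences, with $n^\alpha\preceq a_n\preceq n^\beta$ for some $0<\alpha\le\beta<1$, and let $f:E\to\B$.

{\bf (i)} If $\SL(a_n,\B)$ holds, then so does \eqref{feller}. Its second line remains true with any other
centering constants.

{\bf (ii)} If $\WL(a_n,\B)$ holds and $\limsup_n n\mu(\|f\|>b_n)>0$, then, with $c_n=\mu(f\one\{\|f\|\le b_n\})$,
\[
\limsup_{n\to\infty}\PP\Big(\max_{k\le n}\|S_k(f)-kc_n\|>\lambda b_n\Big)>0\quad\text{for every }\lambda>0 .
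\]
\end{theorem}

We now turn to comparison in the opposite direction. By Theorem \ref{T2}, a Marcinkiewicz--Zygmund law for a
stationary sequence does not imply the law with a larger exponent. For Markov chains it does. Let $\xi$ be a
stationary Markov chain with transition kernel $P$ and invariant law $\mu$. The operator
$Pf(x)=\int f(y)P(x,dy)$ is a contraction of each $L^q_0(\B)$. The following sufficient condition is classical.

\vskip 0.25cm

\noindent {\bf Theorem C}~(Gordin and Lif\v{s}ic (1978)). {\it If the chain is ergodic and $f=g-Pg$ with
$g\in L^2_0(\R)$, then $S_n(f)/\sqrt n$ converges in law to a centered, possibly degenerate, normal variable.}

\vskip 0.25cm

For reversible chains, Roberts and Rosenthal (2008) proved that a gap between the spectrum and $1$ is necessary
for all $L^2$ functions to satisfy the central limit theorem with the usual variance formula. They left the
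nonreversible versions of their results open. Cuny and Lin (2026) study the central limit theorem for all $L^2$
functions when $P$ is a normal operator, and Brown, Rosenthal and Zhou (2026) treat individual functions of
irreducible aperiodic chains. The next theorem assumes none of these properties, nor even ergodicity.

\begin{theorem}\label{T4}
{\rm (Reverse comparison for Markov chains).} For a stationary Markov chain the following statements are
equivalent.

{\bf (i)} $\BP(p,\R)$ holds for some $p\in(1,2]$.

{\bf (ii)} $\SL(n^{1/p},\R)$ holds for every $p\in(1,2)$.

{\bf (iii)} $\WL(n^{1/p},\R)$ holds for every $p\in(1,2)$.

{\bf (iv)} For every $f\in L_0^2(\R)$, $S_n(f)/\sqrt n$ converges in law to a centered, possibly degenerate,
normal variable.

{\bf (v)} For every $f\in L_0^2(\R)$, $\sup_n\EE S_n(f)^2/n<\infty$.

{\bf (vi)} $\PP(\xi_n\in A_n\text{ i.o.})=1$ whenever $A_1\supseteq A_2\supseteq\cdots$ and $\sum_n\mu(A_n)=\infty$.

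{\bf (vii)} There is $h>0$ such that $\PP(\xi_1\in A,\ \xi_2\notin A)\ge h\mu(A)$ whenever $\mu(A)\le1/2$.

{\bf (viii)} $I-P$ is invertible on $L_0^2(\R)$.
\end{theorem}

The equivalence of (vii) and (viii) is essentially Cheeger's inequality (Lawler and Sokal (1988)), and the passage
from (viii) to limit theorems is the method of Theorem C. The new point is that (i), or (vi) alone, forces
(viii). Thus one Marcinkiewicz--Zygmund law for all $L^p$ functions, with $p>1$ as close to $1$ as we please,
implies the central limit theorem for all $L^2$ functions.

Our last theorem is a version of Theorem A for Markov chains. Call $\B$ {\it $p$-smoothable} if, for some
equivalent norm and some $D<\infty$,
\begin{equation}\label{smooth}
\|x+y\|^p+\|x-y\|^p\le2\|x\|^p+D\|y\|^p,\qquad x,y\in\B .
\end{equation}
By Pisier (1975), this holds if and only if $\EE\|\sum d_i\|^p\le C\sum\EE\|d_i\|^p$ for some $C$ and all finite
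$\B$-valued martingale difference sequences. In a UMD space such sequences are unconditional in $L^p$, so a UMD
space of Rademacher type $p$ is $p$-smoothable.

\begin{theorem}\label{T5}
{\rm (Banach space valued functions of a Markov chain).} Let $\xi$ be a stationary Markov chain and let $1<p<2$.

{\bf (i)} If $\BP(q,\B)$ holds for some $q\in(1,2]$, then $I-P$ is invertible on $L^2_0(\B)$.

{\bf (ii)} If $I-P$ is invertible on $L^2_0(\B)$ and $\B$ is $p$-smoothable, then $\SL(n^{1/p},\B)$ holds.

{\bf (iii)} Let $\mu$ be nonatomic and let $\B$ be a UMD space. Then $\SL(n^{1/p},\B)$ holds if and only if $\B$ is of
Rademacher type $p$ and $I-P$ is invertible on $L_0^2(\B)$.
\end{theorem}

\begin{remark}
The necessity in Theorem \ref{T5}(iii) holds without the UMD property. We do not know whether the sufficiency does.
\end{remark}

\begin{remark}
Geometric ergodicity does not imply the statements of Theorem \ref{T4}. Let a chain on $\{(l,i);\,1\le i\le l\}$ move
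from $(l,i)$ to $(l,i+1)$ if $i<l$, and from $(l,l)$ to $(l',1)$ with probability $2^{-l'}$. It is irreducible and
aperiodic and its return times have exponential tails, but the sets $\{(l,i);\,i\le l\}$ violate (vii). So
$\BP(p,\R)$ fails for every $p\in(1,2]$. For the central limit theorem such a failure was known; see
H\"aggstr\"om (2005).
\end{remark}

Theorem \ref{T1} turns every Marcinkiewicz--Zygmund law whose dependence assumption is preserved by functions of
the variables into a law with general norming. Here are two instances.

\begin{corollary}\label{C1}
Let $\{b_n\}$ be a norming sequence with $n^\alpha\preceq b_n$ for some $\alpha>1/2$. Suppose that the $\xi_n$ are
pairwise independent, or that $\xi$ is a stationary Markov chain satisfying Theorem \ref{T4}(vii). Then
\eqref{feller} holds for every real $f$.
\end{corollary}

For $\ell_s$ the invertibility in Theorem \ref{T5} reduces to the scalar condition.

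\begin{corollary}\label{C2}
Let $1<p<2$ and $1<s<\infty$. A stationary Markov chain with nonatomic invariant law satisfies
$\SL(n^{1/p},\ell_s)$ if and only if $p\le s$ and Theorem \ref{T4}(vii) holds.
\end{corollary}

The proofs use two tools. The first, in Section 2, is a selection principle that lets us randomize the level sets
of $\|f\|$ instead of the summands. The second, in Section 3, draws uniform conclusions from $\BP(p,\B)$.
Theorems \ref{T1}--\ref{T3} are proved in Section 4, and the remaining results in Section 5.

\section{A selection principle for $\B$-valued random variables}

Let $\Delta$ be the set of all sequences $\delta=\{\delta_j\}$ of zeros and ones. The randomization in the next proof
is of the kind used in the continuity principles of Stein (1961) and Nikishin (1970).

\begin{theorem}\label{select}
Let $U_{n,j}$ be $\B$-valued random variables with $\sum_j\|U_{n,j}\|<\infty$ a.s.\ for each $n$. If
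$\sum_j\delta_jU_{n,j}\to0$ a.s.\ (resp.\ in probability) as $n\to\infty$ for every $\delta\in\Delta$, then
$\sup_j\|U_{n,j}\|\to0$ a.s.\ (resp.\ in probability).
\end{theorem}

\noindent{\it Proof}~~Put $U_n(\delta)=\sum_j\delta_jU_{n,j}$ and let $\nu$ be the fair coin-tossing measure on
$\Delta$. Changing the $j$th digit of $\delta$ preserves $\nu$ and changes $U_n(\delta)$ by $\pm U_{n,j}$. If
$\|U_{n,j}\|>2t$, at least one of the two values has norm greater than $t$. Hence, for all $t>0$,
\begin{equation}\label{flip}
\one\Big\{\sup_j\|U_{n,j}\|>2t\Big\}\le2\,\nu\big(\delta;\ \|U_n(\delta)\|>t\big).
\end{equation}
In the almost sure case, Fubini's theorem shows that, for almost every $\omega$, $U_n(\delta)\to0$ for $\nu$-almost
every $\delta$. For such $\omega$ the right side of \eqref{flip} tends to $0$ for every $t$, so the left side is
eventually $0$. In the other case the expectation of the right side is $2\int\PP(\|U_n(\delta)\|>t)\,\nu(d\delta)$,
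which tends to $0$ by dominated convergence.~$\Box$

\section{A uniform boundedness principle for the law of large numbers}

For $A\in\mathcal E$ let $H_n(A)$ be the event that $\xi_i\in A$ for some $i\le n$. If $\xi$ is stationary, then
\begin{equation}\label{subadd}
\PP(H_N(A))\le\lceil N/n\rceil\,\PP(H_n(A)),\qquad N,n\ge1 .
\end{equation}

\begin{theorem}\label{ubp}
Let $1<p\le2$ and let $\xi$ be an identically distributed sequence that satisfies $\BP(p,\B)$.

{\bf (i)} For each $\epsilon>0$ there is $C_\epsilon$ such that
$\PP(\|S_n(f)\|>C_\epsilon n^{1/p}\|f\|_p)\le\epsilon$ for all $n\ge1$ and all $f\in L_0^p(\B)$.

{\bf (ii)} For each $\epsilon>0$ there is $K_\epsilon\ge1$ such that $\PP(H_n(A))\ge1-\epsilon$ whenever
$n\mu(A)\ge K_\epsilon$.

{\bf (iii)} If $\mu$ is nonatomic, then $\B$ is of Rademacher type $p$.

{\bf (iv)} If $\xi$ is strictly stationary, $A_1\supseteq A_2\supseteq\cdots$ and $\sum_n\mu(A_n)=\infty$, then
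$\PP(\xi_n\in A_n\text{ i.o.})=1$.
\end{theorem}

Part (iv) requires a lemma, which we prove by a second moment argument on well separated visits. Related criteria are
given by Boshernitzan and Chaika (2012) for sequences on the circle, and by Dedecker, Merlev\`ede and Rio (2019) for
mixing sequences and irreducible chains. We use the theorem of Kochen and Stone (1964): if $\sum_k\PP(G_k)=\infty$, then
\[
\PP(G_k\text{ i.o.})\ge\limsup_{n\to\infty}\Big(\sum_{k\le n}\PP(G_k)\Big)^2\Big/\sum_{j,k\le n}\PP(G_j\cap G_k).
\]

\begin{lemma}\label{BC}
Let $\xi$ be strictly stationary, $A_1\supseteq A_2\supseteq\cdots$, $u_n=\mu(A_n)$ and $\sum_nu_n=\infty$. If
$\PP(H_{\lfloor1/u_n\rfloor}(A_n))\ge c>0$ for all $n$, then $\PP(\xi_n\in A_n\text{ i.o.})>0$.
\end{lemma}

\noindent{\it Proof}~~The probability in question is at least $\lim u_n$, so we may assume that $u_n\to0$. Then
almost surely each $\xi_i$ lies in only finitely many $A_n$. Since $A_n\subseteq A_i$ for $i\le n$, it is enough to show
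that $\PP(H_n(A_n)\text{ i.o.})>0$. If $nu_n\ge\eta>0$ for infinitely many $n$, then \eqref{subadd} gives
$\PP(H_n(A_n))\ge c/\lceil1/\eta\rceil$ for these $n$, and we are done.

Suppose therefore that $nu_n\to0$. Put $v_k=u_{2^k}$ and $m_k=\lfloor c/(2v_k)\rfloor$. We consider only indices
$k\ge k_0$, where $k_0$ is so large that $m_k\ge2^k$ and $m_k\ge c/(4v_k)$ for all of them. The numbers
\[
q_k(r)=\PP\big(\xi_1\in A_{2^k};\ \xi_2,\dots,\xi_{r+1}\notin A_{2^k}\big),\qquad r\ge0,
\]
are nonincreasing in $r$, and $q_k(0)=v_k$. Splitting according to the last visit to $A_{2^k}$ up to time
$\lfloor1/v_k\rfloor$, we get
\[
c\le\sum_{0\le r<\lfloor1/v_k\rfloor}q_k(r)\le m_kv_k+q_k(m_k)/v_k .
\]
Hence $q_k:=q_k(m_k)\ge cv_k/2\ge c^2/(8m_k)$.

Let $F_k(i)=\{\xi_i\in A_{2^k};\ \xi_{i+1},\dots,\xi_{i+m_k}\notin A_{2^k}\}$. The events $F_k(i)$ and $F_k(i')$ are
disjoint if $0<|i-i'|\le m_k$. So $G_k=\bigcup_{i\le2^k}F_k(i)$ is a disjoint union, $\PP(G_k)=2^kq_k$, and
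$\sum_k\PP(G_k)=\infty$ by Cauchy condensation. For $j<k$, stationarity gives
\[
\PP(G_j\cap G_k)=\sum_{i\le2^j}\sum_{l\le2^k}\PP\big(F_j(i)\cap F_k(l)\big)
=\sum_{i\le2^j}\sum_{l\le2^k}\PP\big(F_j(i+2^k-l)\cap F_k(2^k)\big).
\]
For fixed $i$, at most $1+2^k/m_j$ of the events $F_j(i+2^k-l)$, $l\le2^k$, can occur together. Thus
\[
\PP(G_j\cap G_k)\le2^jq_k(1+2^k/m_j)\le2^{j-k}\PP(G_k)+8c^{-2}\PP(G_j)\PP(G_k).
\]
The Kochen--Stone theorem yields $\PP(G_k\text{ i.o.})\ge c^2/8$, and $G_k\subseteq H_{2^k}(A_{2^k})$.~$\Box$

\vskip 0.25cm

\noindent{\it Proof of Theorem \ref{ubp}}~~(i) For an integer $M\ge1$ let $\Gamma_M$ be the set of $f\in L_0^p(\B)$ such
that $\PP(\|S_n(f)\|>Mn^{1/p})\le\epsilon/2$ for all $n$. These sets cover $L^p_0(\B)$. They are closed, because
$f_k\to f$ in $L^p$ implies $S_n(f_k)\to_{\PP}S_n(f)$. By Baire's theorem some $\Gamma_M$ contains a closed ball, with
center $f_0$ and radius $\rho>0$, say. If $\|f\|_p=\rho$, then $f=(f_0+f)-f_0$ gives
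$\PP(\|S_n(f)\|>2Mn^{1/p})\le\epsilon$. Take $C_\epsilon=2M/\rho$.

(ii) Let $f=(\one_A-\mu(A))x$ with $\|x\|=1$, so that $\|f\|_p\le2\mu(A)^{1/p}$. Off $H_n(A)$ we have
$\|S_n(f)\|=n\mu(A)$. This exceeds $2C_\epsilon(n\mu(A))^{1/p}$ once $n\mu(A)>(2C_\epsilon)^{p/(p-1)}$, and (i) applies.

(iii) Let $x_1,\dots,x_{2n}\in\B$ and $\sigma=(\sum\|x_j\|^p)^{1/p}>0$. Partition $E$ into sets $A_1,\dots,A_{2n}$ of measure
$1/(2n)$, and let $N_j$ be the number of $i\le n$ with $\xi_i\in A_j$. For a choice of signs $r=\{r_j\}$ put
$f_r=\sum_jr_jx_j(\one_{A_j}-1/(2n))$. Then $n^{1/p}\|f_r\|_p\le2\sigma$ and
\[
2S_n(f_r)=\sum_j(2N_j-1)r_jx_j .
\]
Each $2N_j-1$ is odd, so $|2N_j-1|\ge1$. Let $R=\{R_j\}$ be a Rademacher sequence independent of $\xi$. The contraction
principle (Ledoux and Talagrand (1991), Theorem 4.4) states that multiplying the terms of a Rademacher sum by constants
in $[-1,1]$ at most doubles its tail probabilities. We apply it conditionally on $\xi$, and then (i) conditionally on
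$R$. For $Z=\|\sum R_jx_j\|$ this gives
\[
\PP(Z>4C_\epsilon\sigma)\le2\,\PP(\|S_n(f_R)\|>2C_\epsilon\sigma)\le2\epsilon .
\]
By Kahane's inequality (Ledoux and Talagrand (1991), Theorem 4.7), $\EE Z^2\le K(\EE Z)^2$ for an absolute constant $K$.
The Paley--Zygmund inequality then gives $\PP(Z>\EE Z/2)\ge1/(4K)$. For a fixed $\epsilon<1/(8K)$ we obtain
$\EE Z\le8C_\epsilon\sigma$, and so $(\EE Z^p)^{1/p}\le8\sqrt K\,C_\epsilon\sigma$.

(iv) The event $G=\{\xi_n\in A_n\text{ i.o.}\}$ is contained in $\{\xi_{n+1}\in A_n\text{ i.o.}\}$, which has the same
probability. So $G$ is shift invariant up to a null set. Suppose that $\rho=\PP(G^c)>0$. Under $\PP'=\PP(\cdot\mid G^c)$
the sequence $\xi$ is stationary, with a marginal law $\mu'\le\mu/\rho$. Let $K=K_{\rho/2}$, $A=A_n$, and
$N=\lceil K/\mu(A)\rceil\le2K/\mu(A)$. By (ii), $\PP'(H_N(A))\ge1/2$. Hence $\mu'(A)\ge1/(2N)\ge\mu(A)/(4K)$, which shows
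that $\sum_n\mu'(A_n)=\infty$. Moreover $N'=\lfloor1/\mu'(A)\rfloor\ge\rho/(2\mu(A))$, so \eqref{subadd} gives
$\PP'(H_{N'}(A))\ge1/(2\lceil4K/\rho\rceil)$. Lemma \ref{BC}, applied under $\PP'$, yields $\PP'(G)>0$. This is a
contradiction.~$\Box$

\section{Proofs of Theorems \ref{T1}--\ref{T3}}

\noindent{\it Proof of Theorem \ref{T1}}~~We treat the two laws together. Convergence is almost sure in the strong case
and in probability in the weak case. Let $C$ be as in \eqref{order}. Put $w_j=2^jb_1/a_1$, and let $j(n)$ be the least
$j\ge0$ with $w_j\ge\max_{m\le n}b_m/a_m$. Then $j(n)$ is nondecreasing and
\begin{equation}\label{w}
b_n/a_n\le w_{j(n)}\le2C\,b_n/a_n .
\end{equation}
Let $f$ satisfy the tail condition for $\{b_n\}$, and define $\tau(x)=\min\{n\ge1;\ \|f(x)\|\le b_n\}$. Then
$\{\tau>n\}=\{\|f\|>b_n\}$, and $n\mu(\tau>n)\to0$ in both cases. Let $\Omega_n=\{\max_{i\le n}\tau(\xi_i)\le n\}$. In the
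weak case $\PP(\Omega_n)\to1$. In the strong case the first Borel--Cantelli lemma gives $\tau(\xi_i)\le i$ eventually, so
that almost surely $\Omega_n$ occurs for all large $n$.

Consider the disjointly supported functions $g_j=w_j^{-1}f\,\one\{j(\tau)=j\}$, $j\ge0$, and put
$g_\delta=\sum_j\delta_jg_j$ for $\delta\in\Delta$. By \eqref{w},
\[
\|g_\delta\|\le b_\tau/w_{j(\tau)}\le a_\tau .
\]
Thus $\{\|g_\delta\|>a_n\}\subseteq\{\tau>n\}$, and $g_\delta$ satisfies the tail condition for $\{a_n\}$. By hypothesis,
$\bar S_n(g_\delta,a)/a_n\to0$.

The map $D_n(g)=S_n(g\one\{\tau\le n\})-n\mu(g\one\{\tau\le n\})$ is linear in $g$. On $\Omega_n$ we have
$\bar S_n(f,b)=D_n(f)$ and
\[
\|\bar S_n(g_\delta,a)-D_n(g_\delta)\|=n\big\|\mu\big(g_\delta\one\{\|g_\delta\|\le a_n,\ \tau>n\}\big)\big\|
\le a_n\,n\mu(\tau>n).
\]
Hence $D_n(g_\delta)/a_n\to0$ for every $\delta$. The variables $U_{n,j}=D_n(g_j)/a_n$ vanish for $j>j(n)$, and
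$\sum_j\delta_jU_{n,j}=D_n(g_\delta)/a_n$. Theorem \ref{select} gives $\max_j\|U_{n,j}\|\to0$. Since $f=\sum_jw_jg_j$, we
conclude from \eqref{w} that
\[
\frac{\|D_n(f)\|}{b_n}\le\frac{a_n}{b_n}\sum_{j\le j(n)}w_j\|U_{n,j}\|\le4C\max_j\|U_{n,j}\|\to0 .
\]
Therefore $\bar S_n(f,b)/b_n\to0$.~$\Box$

\vskip 0.25cm

\noindent{\it Proof of Theorem \ref{T2}}~~There is $C\ge1$ such that
\begin{equation}\label{reg}
C^{-1}(n/m)^\alpha\le a_n/a_m\le C\,n/m,\qquad m\le n .
\end{equation}
In particular $0<2-1/\alpha\le1$. Since $a_n\preceq b_n$ fails, we can choose $m_k<n_k$, $k\ge1$, for which
\[
r_k=a_{n_k}/a_{m_k}\quad\text{and}\quad\rho_k=r_kb_{m_k}/b_{n_k}\quad\text{satisfy}\quad\rho_k^{2-1/\alpha}\ge32^k .
\]
Then $r_k\ge\rho_k\ge32^k$ and $n_k\to\infty$. Put $M_k=2^{k+1}m_k$ and $\theta_k=C^{-1}2^{-k}r_km_k/n_k\in(0,1)$.

Let $s_k$ be a $2n_k$-periodic function on the integers that equals $1$ at $n_k$ consecutive points and $-1$ at the next
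$n_k$. Let $\Phi=\{\Phi_k\}$ consist of independent variables, $\Phi_k$ being uniform on $\{1,\dots,2n_k\}$. Given $\Phi$, let
the $\xi_i$ be independent, with
\[
\PP(\xi_i=\pm k\mid\Phi)=\frac{1\pm\theta_ks_k(i+\Phi_k)}{M_k},\qquad k\ge1,
\]
and with the remaining mass at $0$. Then $\xi$ is strictly stationary, $\mu(\{k\})=\mu(\{-k\})=1/M_k$, and each conditional
law is at most $2\mu$. The sums $W_k(n)=\sum_{i\le n}s_k(i+\Phi_k)$ satisfy $|W_k(n)|\le\min(n,n_k)$. Also $|W_k(n_k)|$ is
distributed as $|n_k-2t|$ with $t$ uniform on $\{0,\dots,n_k-1\}$, so that
\begin{equation}\label{quarter}
\PP(|W_k(n_k)|\ge n_k/2)\ge1/4 .
\end{equation}

We first prove the two laws for $\{a_n\}$. Let $f$ be real with $n\mu(|f|>a_n)\to0$. Put $f_n=f\one\{|f|\le a_n\}$ and
$\tau=\min\{n\ge1;\ |f|\le a_n\}$. For large $k$ we have $M_k\mu(|f|>a_{M_k})<1$, and hence $|f(\pm k)|\le a_{M_k}$. By
\eqref{reg} there is a constant $C_f$ with $|f(\pm k)|/M_k\le C_fa_{m_k}/m_k$ for all $k$. Therefore
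\begin{equation}\label{drift}
\begin{split}
\big|\EE(S_n(f_n)\mid\Phi)-n\mu(f_n)\big|
&=\Big|\sum_k\frac{f_n(k)-f_n(-k)}{M_k}\,\theta_kW_k(n)\Big|\\
&\le2C_f\sum_k2^{-k}a_{n_k}\min(n/n_k,1)=o(a_n).
\end{split}
\end{equation}
The last step holds because $a_{n_k}\min(n/n_k,1)/a_n$ is at most $C$ and tends to $0$ for each fixed $k$. Next, since
$\mu(\tau>t)=o(1/t)$ and $2\alpha>1$,
\[
a_n^{-2}\,\mathrm{Var}(S_n(f_n)\mid\Phi)\le2na_n^{-2}\mu(f_n^2)
\le2C^2n^{1-2\alpha}\mu\big(\tau^{2\alpha}\one\{\tau\le n\}\big)\to0 .
\]
As $\PP(S_n(f)\ne S_n(f_n))\to0$, this proves $\WL(a_n,\R)$.

If $\sum_n\mu(|f|>a_n)<\infty$, then $\mu(\tau)<\infty$, and
$\sum_i\mu(f_i^2)/a_i^2\le C^2\mu\big(\sum_{i\ge\tau}(\tau/i)^{2\alpha}\big)<\infty$. Kolmogorov's criterion, applied
conditionally on $\Phi$, gives
\[
\sum_{i\le n}\big(f_i(\xi_i)-\EE(f_i(\xi_i)\mid\Phi)\big)=o(a_n)\quad\text{a.s.}
\]
Almost surely $f_i(\xi_i)=f(\xi_i)$ for all large $i$. By dominated convergence,
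\[
\sum_{i\le n}\EE\big(|f_n(\xi_i)-f_i(\xi_i)|\ \big|\ \Phi\big)\le2\mu\big(\tau a_\tau\one\{\tau\le n\}\big)=o(a_n).
\]
Together with \eqref{drift}, these facts prove $\SL(a_n,\R)$.

Now suppose that one of the two laws holds for $\{b_n\}$. Put $h_k=b_{m_k}(\one_{\{k\}}-\one_{\{-k\}})$ and
$h_\delta=\sum_k\delta_kh_k$. The truncated means of $h_\delta$ vanish, and
$\sum_n\mu(|h_\delta|>b_n)\le\sum_k2m_k/M_k<\infty$. Hence $S_n(h_\delta)/b_n\to_{\PP}0$ for every $\delta$, and Theorem
\ref{select} gives
\begin{equation}\label{false}
S_{n_k}(h_k)/b_{n_k}\to_{\PP}0 .
\end{equation}
Given $\Phi$, the variable $Z_k=S_{n_k}(h_k)/b_{m_k}$ has mean $2\theta_kW_k(n_k)/M_k$. On the event in \eqref{quarter} the
absolute value of this mean is at least $z_k=r_k/(2C4^k)$. The conditional variance is at most
$2n_k/M_k\le(Cr_k)^{1/\alpha}=o(z_k^2)$. By Chebyshev's inequality, $\liminf_k\PP(|Z_k|\ge z_k/2)\ge1/4$. Since
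$z_kb_{m_k}/b_{n_k}=\rho_k/(2C4^k)\to\infty$, this contradicts \eqref{false}.~$\Box$

\vskip 0.25cm

\noindent{\it Proof of Theorem \ref{T3}}~~Let $1/p=\max(\beta,2/3)$. In both parts, Theorem \ref{T1} and \eqref{toBP} show
that $\BP(p,\B)$ holds, so Theorem \ref{ubp} applies. Since $n^\alpha\preceq b_n$, for each $\lambda>0$ there is an integer $K$
with $b_{Kn}\ge\lambda b_n$ for all $n$. Consequently
\begin{equation}\label{dil}
\mu(\|f\|>\lambda b_n)\ge\mu(\|f\|>b_N)\quad\text{whenever } N\ge Kn .
\end{equation}

(i) The first line of \eqref{feller} is Theorem \ref{T1}. If $\sum_n\mu(\|f\|>b_n)=\infty$, then \eqref{dil} gives
$\sum_n\mu(\|f\|>\lambda b_n)=\infty$ for every $\lambda$. By Theorem \ref{ubp}(iv),
\begin{equation}\label{big}
\limsup_{n\to\infty}\|f(\xi_n)\|/b_n=\infty\quad\text{a.s.}
\end{equation}
Let $\gamma_n\in\B$ be arbitrary, and suppose that for some $M$ the event $G=\{\sup_n\|S_n(f)-\gamma_n\|/b_n\le M\}$ has positive
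probability. On $G$ we have $\|f(\xi_n)-(\gamma_n-\gamma_{n-1})\|\le2Mb_n$ for $n\ge2$. For large $n$ the event $G$ meets
$\{\|f(\xi_n)\|\le b_n\}$, whose probability tends to $1$, and so $\|\gamma_n-\gamma_{n-1}\|\le(2M+1)b_n$. But then
$\limsup_n\|f(\xi_n)\|/b_n\le4M+1$ on $G$, contrary to \eqref{big}.

(ii) Let $A_n=\{\|f\|>(2\lambda+1)b_n\}$. By \eqref{dil} there is $\eta>0$ such that $n\mu(A_n)\ge\eta$ for infinitely many $n$.
For these $n$, Theorem \ref{ubp}(ii) and \eqref{subadd} give $\PP(H_n(A_n))\ge1/(2\lceil K_{1/2}/\eta\rceil)$. Since
$\|c_n\|\le b_n$, on $H_n(A_n)$ we have $\|f(\xi_i)-c_n\|>2\lambda b_n$ for some $i\le n$. This forces
$\max_{k\le n}\|S_k(f)-kc_n\|>\lambda b_n$.~$\Box$

\section{Proofs of Theorems \ref{T4} and \ref{T5}}

In this section $\xi$ is a stationary Markov chain. Put $P_n=n^{-1}(I+P+\dots+P^{n-1})$, $\Pi f=\mu(f)$, and
\[
\eta_n=\sup\big\{\|P_nf-\Pi f\|_1;\ f:E\to\B,\ \|f(x)\|\le1\text{ for all }x\big\}.
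\]
We need two preliminary lemmas. The first starts from the uniform ergodic theorem of Lin (1974). Its conclusion is analogous to the
extrapolation of Poincar\'e inequalities on graphs, which originates with Matou\v{s}ek (1997).

\begin{lemma}\label{extra}
The following statements are equivalent.

{\bf (a)} $I-P$ is invertible on $L_0^q(\B)$ for some $q\in(1,\infty)$.

{\bf (b)} $I-P$ is invertible on $L_0^q(\R)$ for some $q\in(1,\infty)$, and $\eta_n\to0$.

{\bf (c)} $I-P$ is invertible on $L_0^q(\B)$ for every $q\in(1,\infty)$.
\end{lemma}

\noindent{\it Proof}~~We first observe that $I-P$ is invertible on $L_0^q(\B)$ if and only if $P_n-\Pi\to0$ in the operator norm of
$L^q(\mu;\B)$. Indeed, invertibility gives $P_n=n^{-1}(I-P^n)(I-P)^{-1}$ on $L^q_0(\B)$. Conversely, if $\|P_n\|<1$ on
$L_0^q(\B)$, then $I-P_n$ is invertible there, and it is the product of $I-P$ and a polynomial in $P$.

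This observation shows that (a) implies (b), since real functions may be identified with functions into a line of $\B$. Clearly (c)
implies (a).

Assume (b), and now let $q\in(1,\infty)$ be arbitrary. The operators $P_n-\Pi$ have norm at most $2$ on scalar $L^1$ and $L^\infty$. By the
Riesz--Thorin theorem, their norms $\epsilon_n$ on $L^q(\mu;\R)$ tend to $0$. Let $f\in L^q(\mu;\B)$ with $\|f\|_q\le1$, and let $t>0$.
Write $f'=f\one\{\|f\|\le t\}$, $f''=f-f'$ and $u(x)=\|f''(x)\|$. The function $(P_n-\Pi)f'$ is bounded by $2t$ and has $L^1$ norm at most
$t\eta_n$. Further, $\mu(u)\le t^{1-q}$, and pointwise
\[
\|(P_n-\Pi)f''\|\le P_nu+\mu(u)=(P_n-\Pi)u+2\mu(u).
\]
Hence $\|(P_n-\Pi)f\|_q\le2t\eta_n^{1/q}+\epsilon_n+2t^{1-q}$. Letting $n\to\infty$ and then $t\to\infty$ proves (c).~$\Box$

\vskip 0.25cm

If $I-P$ is invertible on $L^2_0(\R)$, then every bounded solution of $Pg=g$ is a.e.\ constant, and so the chain is ergodic. For
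$g\in L^1(\mu;\B)$ and $f=g-Pg$ we have the Gordin--Lif\v{s}ic decomposition
\begin{equation}\label{GL}
S_n(f)=M_n(g)+g(\xi_1)-g(\xi_{n+1}),\qquad M_n(g)=\sum_{i=1}^nd_i,\quad d_i=g(\xi_{i+1})-Pg(\xi_i).
\end{equation}
The $d_i$ are stationary martingale differences for the $\sigma$-fields $\mathcal F_i=\sigma(\xi_1,\dots,\xi_{i+1})$.

When $\B$ is $r$-smoothable for some $r>p$, the next lemma follows from known martingale laws; see Cuny (2015). To reach $r=p$ we use
smoothness to reduce the problem to a real martingale, in the spirit of Pinelis (1994).

\begin{lemma}\label{mart}
Let $1<p<2$. If $\B$ is $p$-smoothable and $I-P$ is invertible on $L_0^2(\B)$, then $\SL(n^{1/p},\B)$ holds.
\end{lemma}

\noindent{\it Proof}~~By Lemma \ref{extra} the chain is ergodic and every $f\in L^p_0(\B)$ is of the form $g-Pg$ with $g\in L_0^p(\B)$.
The Borel--Cantelli lemma gives $g(\xi_{n+1})=o(n^{1/p})$ a.s. By \eqref{GL}, it remains to prove that $M_n(g)=o(n^{1/p})$ a.s.\ for
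every $g\in L^p(\mu;\B)$.

We recall the real case. Let $\zeta_i$ be real martingale differences with $|\zeta_i|\le Y_i$, where the $Y_i$ are adapted, identically
distributed and in $L^p$. With $\zeta_i'=\zeta_i\one\{Y_i\le i^{1/p}\}$, both $\sum_ii^{-2/p}\EE(\zeta_i')^2$ and
$\sum_ii^{-1/p}\EE|\zeta_i-\zeta_i'|$ are finite. Centering the two parts conditionally, we see that $\sum_ii^{-1/p}\zeta_i$ converges
a.s. By Kronecker's lemma,
\begin{equation}\label{realMZ}
V_n:=\max_{k\le n}\Big|\sum_{i\le k}\zeta_i\Big|=o(n^{1/p})\quad\text{a.s.}
\end{equation}
In particular $M_n(g)=o(n^{1/p})$ a.s.\ when $g$ is a simple function.

We may assume that the norm satisfies \eqref{smooth}. Let $J(x)\in\B^*$ be a subgradient of $\|\cdot\|^p$ at $x$, so that
$\|J(x)\|\le p\|x\|^{p-1}$ and $\|x-y\|^p\ge\|x\|^p-\langle J(x),y\rangle$. Then \eqref{smooth} gives
\begin{equation}\label{taylor}
\|x+y\|^p\le\|x\|^p+\langle J(x),y\rangle+D\|y\|^p .
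\end{equation}
Thus the convex function $\|\cdot\|^p$ is Fr\'echet differentiable, and its derivative $J$ is continuous. Write $M_n=M_n(g)$, $M_0=0$ and
$M_n^*=\max_{0\le k\le n}\|M_k\|$, and put
\[
\zeta_i=\langle J(M_{i-1}),d_i\rangle/(M_{i-1}^*)^{p-1}\qquad(\text{with }0/0=0).
\]
These are real martingale differences with $|\zeta_i|\le p\|d_i\|$, so \eqref{realMZ} holds for them. The weights $(M^*_{i-1})^{p-1}$ are
nondecreasing. Summing \eqref{taylor} and using Abel summation, we get for $k\le n$
\[
\|M_k\|^p\le\sum_{i\le k}(M_{i-1}^*)^{p-1}\zeta_i+D\sum_{i\le k}\|d_i\|^p\le2(M_n^*)^{p-1}V_n+D\sum_{i\le n}\|d_i\|^p .
\]
Hence $M_n^*\le4V_n+(2D\sum_{i\le n}\|d_i\|^p)^{1/p}$. By the ergodic theorem,
\[
\limsup_{n\to\infty}\|M_n(g)\|/n^{1/p}\le2(2D)^{1/p}\|g\|_p\quad\text{a.s.}
\]
Applying this to $g-g_k$, where the $g_k$ are simple and $\|g-g_k\|_p\to0$, shows that the left side is $0$.~$\Box$

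\vskip 0.25cm

\noindent{\it Proof of Theorem \ref{T4}}~~Each of (ii)--(v) implies (i), and (i) implies (vi) by Theorem \ref{ubp}(iv).

We show that (vi) implies (vii). Put $Q(A)=\PP(\xi_1\in A,\ \xi_2\notin A)$, which equals $\PP(\xi_1\notin A,\ \xi_2\in A)$ by
stationarity. Then
\begin{equation}\label{Q}
\begin{gathered}
Q(A\cap A')\le Q(A)+Q(A'),\qquad\|\one_A-P\one_A\|_1=2Q(A),\\
\PP(H_n(A))\le\mu(A)+(n-1)Q(A).
\end{gathered}
\end{equation}
Also, for real $g\in L^2$,
\begin{equation}\label{dir}
\EE(g(\xi_1)-g(\xi_2))^2=2\mu\big(g\,(g-Pg)\big).
\end{equation}
By (vi), every set of positive measure is visited almost surely. So by \eqref{Q}, $Q(A)=0$ forces $\mu(A)\in\{0,1\}$. If $Pg=g$, then
\eqref{dir} gives $Q(g>t)=0$ for all $t$, and therefore $g$ is constant.

Suppose that (vii) fails. We claim that $\mu(A)$ and $Q(A)/\mu(A)$ can be made arbitrarily small at the same time, with $\mu(A)>0$. Choose
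sets $B_k$ of positive measure with $Q(B_k)/\mu(B_k)\to0$ and $\mu(B_k)\to t\in[0,1/2]$. If $t=0$, the claim holds. If $t>0$, we intersect
almost invariant sets, a device familiar from ergodic theory (see Jones and Schmidt (1987)). Along a subsequence, $\one_{B_k}$ converges
weakly in $L^2$ to some $g$. By \eqref{Q}, $Pg=g$, and so $g=t$. Along this subsequence $\mu(A\cap B_k)\to t\mu(A)$ for every $A$. Given
$r\ge1$, we can therefore choose $k_1<\dots<k_r$ successively so that $A=B_{k_1}\cap\dots\cap B_{k_r}$ satisfies
\[
t^r/2\le\mu(A)\le2t^r\quad\text{and}\quad Q(A)\le\sum_{i\le r}Q(B_{k_i})\le t^{2r}.
\]
Letting $r\to\infty$ proves the claim.

Choose $D_k$ with $0<\mu(D_k)\le2^{-k}$ and $Q(D_k)\le2^{-k}\mu(D_k)$, and put $N_k=\lceil1/\mu(D_k)\rceil$. By \eqref{Q},
$\PP(H_{N_k}(D_k))\le2^{1-k}$, so almost surely only finitely many of these events occur. The sets $A_n=\bigcup\{D_k;\ N_k\ge n\}$ decrease.
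Since $N_k\mu(A_{N_k})\ge1$ and $N_k\to\infty$, we have $\sum_n\mu(A_n)=\infty$. But $\xi_n\in A_n$ implies that $H_{N_k}(D_k)$ occurs for some
$k$ with $N_k\ge n$. Hence $\PP(\xi_n\in A_n\text{ i.o.})=0$, contrary to (vi).

That (vii) implies (viii) is the argument of Lawler and Sokal (1988), which we include for completeness. If $0\le u\in L^2$ and
$\mu(u>0)\le1/2$, then
\[
h\|u\|_2^2\le\int_0^\infty Q(u^2>t)\,dt=\tfrac12\EE|u^2(\xi_1)-u^2(\xi_2)|\le\|u\|_2\big(\EE(u(\xi_1)-u(\xi_2))^2\big)^{1/2}.
\]
Let $g\in L^2_0(\R)$ have median $m$, and apply this to $(g-m)^+$ and $(g-m)^-$. With \eqref{dir} we obtain
$2\mu(g\,(g-Pg))\ge h^2\|g-m\|_2^2\ge h^2\|g\|_2^2$. The Lax--Milgram lemma gives (viii).

Finally assume (viii). Then (ii) follows from Lemma \ref{mart} with $\B=\R$, and (iv) from Theorem C. By \eqref{GL} there is $C$ with
$\EE S_n(f)^2\le Cn\|f\|_2^2$ for all $n$ and all $f\in L^2_0(\R)$, which gives (v). For (iii), let $n\mu(|f|>n^{1/p})\to0$ and
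$f_n=f\one\{|f|\le n^{1/p}\}$. Then $\PP(S_n(f)\ne S_n(f_n))\to0$, and, because $p<2$,
\[
\mathrm{Var}\,S_n(f_n)\le Cn\int_0^{n^{1/p}}2t\,\mu(|f|>t)\,dt=o(n^{2/p}).
\]
Chebyshev's inequality completes the proof.~$\Box$

\vskip 0.25cm

\noindent{\it Proof of Theorem \ref{T5}}~~(i) Since $\BP(q,\B)$ implies $\BP(q,\R)$, Theorem \ref{T4} shows that $I-P$ is invertible on
$L^2_0(\R)$. Let $\|f\|\le1$ everywhere and put $f_0=f-\mu(f)$, so that $\|f_0\|\le2$. The Markov property gives
$nP_nf_0(\xi_1)=\EE(S_n(f_0)\mid\xi_1)$. By Theorem \ref{ubp}(i), for every $\epsilon>0$,
\[
\|P_nf-\Pi f\|_1\le\EE\|S_n(f_0)\|/n\le2C_\epsilon n^{1/q-1}+2\epsilon .
\]
Thus $\eta_n\to0$, and Lemma \ref{extra} applies.

Part (ii) is Lemma \ref{mart}. In (iii), necessity follows from \eqref{toBP}, part (i) and Theorem \ref{ubp}(iii). Sufficiency follows from
(ii), since a UMD space of Rademacher type $p$ is $p$-smoothable.~$\Box$

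\vskip 0.25cm

\noindent{\it Proof of Corollary \ref{C1}}~~Choose $p\in(1,2)$ with $1/p\le\alpha$, so that $n^{1/p}\preceq b_n$. For a Markov chain, apply
Theorems \ref{T4} and \ref{T3}(i) with $a_n=n^{1/p}$. For pairwise independent sequences, $\SL(n^{1/p},\R)$ is a theorem of Rio (1995); see also
Neri (2026). Theorem \ref{T1} then gives the first line of \eqref{feller}. The second Borel--Cantelli lemma holds for pairwise independent
events. So if the series diverges, \eqref{dil} gives \eqref{big}, and the rest of the proof of Theorem \ref{T3}(i) does not use
stationarity.~$\Box$

\vskip 0.25cm

\noindent{\it Proof of Corollary \ref{C2}}~~The space $\ell_s$ is UMD, and for $p<2$ it is of Rademacher type $p$ exactly when $p\le s$. Working
coordinatewise, we see that $I-P$ is invertible on $L^s_0(\ell_s)$ if and only if it is invertible on $L^s_0(\R)$. By Lemma \ref{extra} the
exponent of integration may be changed to $2$ in both statements. Now apply Theorems \ref{T5}(iii) and \ref{T4}.~$\Box$

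\vskip 0.5cm

\noindent{\bf References}

\begin{enumerate}

\item de Acosta, A.: Inequalities for $B$-valued random vectors with applications to the strong law of large numbers.
Ann. Probab. {\bf 9}, 157--161 (1981).

\item Anh, V. T. N., Hien, N. T. T., Th\`anh, L. V., Van, V. T. H.: The Marcinkiewicz--Zygmund-type strong law of large numbers with
general normalizing sequences. arXiv:2103.00114 (2021).

\item Boshernitzan, M., Chaika, J.: Borel--Cantelli sequences. J. Anal. Math. {\bf 117}, 321--345 (2012).

\item Brown, A., Rosenthal, J. S., Zhou, Q.: Markov chain CLTs: resolving open problems. arXiv:2609.07819 (2026).

\item Cuny, C.: A compact LIL for martingales in 2-smooth Banach spaces with applications. Bernoulli {\bf 21}, 374--400 (2015).

\item Cuny, C., Lin, M.: Global central limit theorems for Markov chains with normal transition operators. arXiv:2610.02282 (2026).

\item Dedecker, J., Merlev\`ede, F., Rio, E.: Criteria for Borel--Cantelli lemmas with applications to Markov chains and dynamical systems.
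arXiv:1904.01850 (2019).

\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf 68}, 257--262 (1946).

\item Gordin, M. I., Lif\v{s}ic, B. A.: The central limit theorem for stationary Markov processes. Soviet Math. Dokl. {\bf 19}, 392--394 (1978).

\item H\"aggstr\"om, O.: On the central limit theorem for geometrically ergodic Markov chains. Probab. Theory Related Fields {\bf 132},
74--82 (2005).

\item Jones, V. F. R., Schmidt, K.: Asymptotically invariant sequences and approximate finiteness. Amer. J. Math. {\bf 109}, 91--114 (1987).

\item Kochen, S., Stone, C.: A note on the Borel--Cantelli lemma. Illinois J. Math. {\bf 8}, 248--251 (1964).

\item Lawler, G. F., Sokal, A. D.: Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's
inequality. Trans. Amer. Math. Soc. {\bf 309}, 557--580 (1988).

\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991).

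\item Li, D., Liang, H.-Y.: A comparison theorem for the law of large numbers in Banach spaces. arXiv:1506.07596 (2015).

\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers. arXiv:1703.08512 (2017).

\item Lin, M.: On the uniform ergodic theorem. Proc. Amer. Math. Soc. {\bf 43}, 337--340 (1974).

\item Martikainen, A. I., Petrov, V. V.: On a theorem of Feller. Theory Probab. Appl. {\bf 25}, 191--193 (1980).

\item Matou\v{s}ek, J.: On embedding expanders into $\ell_p$ spaces. Israel J. Math. {\bf 102}, 189--197 (1997).

\item Neri, M.: Oscillations in the strong law of large numbers for dependent processes on Banach spaces. arXiv:2612.18519 (2026).

\item Nikishin, E. M.: Resonance theorems and superlinear operators. Russian Math. Surveys {\bf 25}(6), 125--187 (1970).

\item Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. {\bf 22}, 1679--1706 (1994).

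\item Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. {\bf 20}, 326--350 (1975).

\item Rio, E.: Vitesses de convergence dans la loi forte pour des suites d\'ependantes. C. R. Acad. Sci. Paris S\'er. I Math. {\bf 320},
469--474 (1995).

\item Roberts, G. O., Rosenthal, J. S.: Variance bounding Markov chains. Ann. Appl. Probab. {\bf 18}, 1201--1214 (2008).

\item Stein, E. M.: On limits of sequences of operators. Ann. of Math. {\bf 74}, 140--170 (1961).

\end{enumerate}

\end{document}
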